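# The number of Pareto eigenvalues of a Gaussian matrix: a limit law

Claude

*Autonomous unpublished manuscript*

**Abstract** A matrix of order $n$ may have exponentially many Pareto eigenvalues. For independent standard normal entries we show that the mean number is asymptotic to $2\sqrt{n/\pi}$, but that the number itself converges in distribution without any normalization. The limit is a finite odd random variable with infinite mean, and it equals one with probability greater than $0.72$. For the same Gaussian model we find the exact growth of the truncated mean of the limit, and we locate the spectrum.

**Keywords** Complementarity conditions · Pareto spectrum · Random matrices · Kac–Rice formula

## 1 Introduction

The subject of this paper is the size of a typical Pareto spectrum. We write $v^+$ and $v^-$ for the positive and negative parts of a vector, $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ for the Frobenius norm. A vector or matrix is *standard* if its entries are independent $N(0,1)$ variables. The law of a standard vector in $\mathbb R^n$ is $\gamma$, and $\mathsf G$ is the standard normal distribution function. To *bias* a law by $\omega\ge0$ is to multiply it by $\omega/\mathbb E\omega$. Positive constants $C,c$ may change from line to line.

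**Problem 1** Given a real matrix $A$ of order $n$, find $\lambda\in\mathbb R$ and a unit vector $x$ such that
$$0\le x\perp Ax-\lambda x\ge0 .$$

A solution $(\lambda,x)$ is called an eigenpair, and the numbers $\lambda$ form the Pareto spectrum $\sigma(A)$ [12]. If $x$ has support $J$, the *index* of the eigenpair is the sign of the determinant of the compression of $A-\lambda I$ to $\mathbb R^J\cap x^\perp$. We recall the following facts from [1, Sect. 2.2 and proof of Theorem 3.2].

**Proposition 1** *For almost every $A$ there are finitely many eigenpairs. They have distinct eigenvalues, complementarity is strict, and their indices are $\pm1$ and sum to $1$. In particular, $\operatorname{card}\sigma(A)$ is odd.*

Pinto da Costa and Seeger [9, Sect. 2.4] studied $\operatorname{card}\sigma(A)$ for random $A$. They found its law for $n=2$ and uniform entries. Their simulations with uniform and with normal entries suggested a mean of order $\sqrt n$. Their Table 6, for uniform entries, shows something else as well: while the mean grows, more than half of the sampled matrices keep a single Pareto eigenvalue. Our main result reconciles these two features in the Gaussian case.

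**Theorem 1** *Let $A$ be standard of order $n$ and let $N_n=\operatorname{card}\sigma(A)$. Then $N_n$ converges in distribution to a finite, odd random variable $N$. Furthermore,*

(a) $\mathbb P(N=1)>0.72$;

(b) $\mathbb E\min(N,j)\sim\sqrt{(2/\pi)\log j}$ *as $j\to\infty$, so that $\mathbb EN^s<\infty$ exactly when $s<1$;*

(c) $\mathbb EN_n\sim2\sqrt{n/\pi}$.

**Theorem 2** *Let $A$ be standard of order $n$. Then $\min\sigma(A)+\sqrt{n/2}$ converges in distribution to a centered normal law of variance $5/8$. After multiplication by $\sqrt n$, the diameter of $\sigma(A)$ and the largest angle between two Pareto eigenvectors are tight.*

Part (c) is a short consequence of the work of Edelman, Kostlan and Shub [4]. The substance of the paper is the existence of $N$. The closest earlier work concerns equilibria of random vector fields. Fyodorov and Khoruzhenko [6] computed their mean number for smooth isotropic fields, including in a critical window. Touboul [13] obtained the exponential rate of the mean for neural networks, and Ros et al. [11] predicted typical rates for Lotka–Volterra systems. These results concern means or exponential rates. We need the law of the count, for an equation that is neither smooth nor isotropic.

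Sections 2–4 show that all eigenvectors lie at mutual distances of order $n^{-1/2}$. Section 5 shows that, seen from one of them, the others solve an equation that can be approximated in fixed dimension, uniformly in $n$.

## 2 Counting eigenpairs one at a time

For $h\in\mathbb R^n$ with $h^+\neq0$ and no zero entry, put
$$J=\{i:h_i>0\},\quad k=|J|,\quad \mu=\|h^+\|,\quad x=h^+/\mu,\quad \zeta=\frac{\mu^2-k}{\sqrt2\,\mu}.$$
Let $P$ and $\Pi$ be the orthogonal projections onto $x^\perp$ and $\mathbb R^J\cap x^\perp$. With $W$ standard of order $n$, set
$$\Delta=\det(I-\Pi W/\mu),\qquad\text{so that }\ \mathbb E\Delta=1 .$$
An eigenpair with $\lambda<0$ is encoded by its *profile* $h=-Ax$. The notation is consistent, and $\lambda=-\mu$.

### 2.1 The mean

By [4, Sect. 4], the real eigenvalues of a standard matrix of order $k$ have intensity
$$\rho_k(\lambda)=\frac{e^{-\lambda^2/2}\,\mathbb E|\det(\lambda I-G)|}{2^{k/2}\Gamma(k/2)}
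=\frac{\mathbb P(\chi^2_{2k-2}>2\lambda^2)}{\sqrt{2\pi}}+\frac{f_k(|\lambda|)}2\,\mathbb P(\chi^2_{k-1}\le\lambda^2).$$
Here $G$ is standard of order $k-1$ and $f_k$ is the density of $\chi_k$. It is also proved in [4] that $E_k=\int\rho_k\sim\sqrt{2k/\pi}$.

Thus $\rho_k\le C$ and $2\rho_k(\mu)=f_k(\mu)\mathbb E|\Delta|$. If $\mu\to\infty$ and $\zeta\to z$, Stirling's formula and the central limit theorem give
$$\mathbb E|\Delta|\to\frac{\rho_*(z)}{\mathsf G'(z)},\qquad \rho_*(z)=\mathsf G'(z)\mathsf G(z)+\frac{\mathsf G(-\sqrt2z)}{\sqrt\pi}.\tag{1}$$

**Lemma 1** *For $A$ standard and $f\ge0$ measurable,*
$$\mathbb E\sum_{\rm eigenpairs}f(\lambda,x,A)=\iint2\rho_k(\lambda)\,\mathbb E^{\lambda,\xi}f(\lambda,x,A)\,d\lambda\,\gamma(d\xi).\tag{2}$$
*On the right, $k,x,P,\Pi$ are associated with $\xi$, and $\rho_0=0$. Under $\mathbb E^{\lambda,\xi}$ one has $Ax=\lambda x+\xi^-$, while the law of $AP$ is biased by the absolute determinant of the compression of $A-\lambda I$ to the range of $\Pi$. In particular,*
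$$\mathbb E\sum_{\rm profiles}f(h,A)=\int\mathbb E\big[|\Delta|\,f(h,-hx^T-WP)\big]\gamma(dh),\tag{3}$$
*and the index of $h$ is $\operatorname{sgn}\Delta$.*

*Proof* For each $J$, apply the Kac–Rice formula [2, Chap. 6] to $(\lambda,x)\mapsto(Ax)_J-\lambda x$, with $x$ in the positive part of the unit sphere of $\mathbb R^J$. The density at zero is $(2\pi)^{-k/2}e^{-\lambda^2/2}$, the Jacobian is the stated determinant, and the whole sphere has area $2\pi^{k/2}/\Gamma(k/2)$. The remaining entries of $Ax$ are independent standard variables, which are required to be positive. This gives (2). Formula (3) follows from $2\rho_k(\mu)=f_k(\mu)\mathbb E|\Delta|$. □

Taking $f=1$ in (2) gives
$$\mathbb EN_n=2^{1-n}\sum_{k=1}^n\binom nkE_k .$$
The binomial law concentrates at $k\sim n/2$, so Theorem 1(c) follows. For $n=2,3,4,5$ the values are $1.707$, $2.237$, $2.657$, $3.005$. The sample means in [9, Table 7] are $1.707$, $2.217$, $2.641$, $3.031$.

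### 2.2 The critical window

Let $N_n[a,b]$ count the profiles with
$$n/4\le\mu^2\le n,\qquad \min_i|h_i|\ge n^{-2},\qquad a\le\zeta\le b .$$
Those counted by $N_{n,M}=N_n[-M,M]$ are called *$M$-good*. Under $\gamma$, the variable $\zeta$ is asymptotically standard normal. Hence (1) and (3) yield
$$\mathbb EN_n[a,b]\to\int_a^b\rho_*,\qquad \mathbb EN_{n,M}\to\frac M{\sqrt\pi}+\mathsf G(M)-\frac12 .\tag{4}$$

**Proposition 2** $\lim_{M\to\infty}\limsup_n\mathbb P(N_{n,M}\ne N_n)=0$. *In particular, $(N_n)$ is tight.*

*Proof* Let $\mathbf e=n^{-1/2}(1,\dots,1)^T$. Under $\mathbb E^{\lambda,\xi}$,
$$\langle\mathbf e,A\mathbf e\rangle=\langle\mathbf e,x\rangle^2(\lambda-\lambda_*)+\langle\mathbf e,AP\mathbf e\rangle,\qquad
\lambda_*=-\|\xi^+\|\frac{\langle\mathbf e,\xi^-\rangle}{\langle\mathbf e,\xi^+\rangle}.$$
Up to a factor at most one, $\langle\mathbf e,AP\mathbf e\rangle$ is a Gaussian coordinate of $AP$ in a rank-one direction. The biasing determinant is affine in that coordinate. Its conditional density after biasing is therefore at most $C(1+|z|)\mathsf G'(z)$.

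Outside a set of exponentially small $\gamma$-measure we have $\langle\mathbf e,x\rangle^2\ge1/4$. That set contributes $o(1)$ to (2), since $\int\rho_k\le n$. So, on the event $|\langle\mathbf e,A\mathbf e\rangle|\le s$, the intensity of eigenpairs is bounded, up to total mass $o(1)$, by
$$C_s\,e^{-c(\lambda-\lambda_*)^2}d\lambda\,\gamma(d\xi).$$
Under $\gamma$, the variables $\lambda_*+\sqrt{n/2}$, $\|\xi^+\|-\sqrt{n/2}$ and $(k-n/2)/\sqrt n$ are tight. Also $\min|\xi_i|\ge2n^{-2}$ with probability tending to one. The mass of the eigenpairs that are not $M$-good thus vanishes as $n\to\infty$ and then $M\to\infty$.

Finally let $s\to\infty$, noting that $\langle\mathbf e,A\mathbf e\rangle$ is standard normal under $\mathbb P$. Tightness follows from (4). □

## 3 Gaussian fixed point equations

In this section $W$ is standard of size $m\times m'$. The map $\Phi$ sends an open subset of $\mathbb R^m$ to $\mathbb R^{m'}$, is locally Lipschitz, and is smooth off finitely many hyperplanes.

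A *root* is a vector $p\ne0$ with $p=\Phi(Wp)$. Roots correspond, through $y=Wp$, to the solutions of $y=W\Phi(y)$ with $\Phi(y)\neq0$. Put $B=I-\Phi'(y)W$. Let $\mathbb E_y$ denote expectation given $W\Phi(y)=y$, and let $\gamma_t$ be the density of $tg$, with $g$ standard in $\mathbb R^m$.

**Lemma 2** *Almost surely, at every root, $y$ is a smooth point of $\Phi$ and $\det B\ne0$. For $f\ge0$,*
$$\mathbb E\sum_{\rm roots}f(y,W)=\int\gamma_{\|\Phi(y)\|}(y)\,\mathbb E_y\big[f\,|\det B|\big]dy,$$
$$\int\gamma_{\|\Phi(y)\|}(y)f(y)\,dy\le C\sqrt m\int_0^\infty\mathbb E\Big[f(tg);\ \Big|\log\frac{\|\Phi(tg)\|}t\Big|\le\frac1{\sqrt m}\Big]\frac{dt}t.\tag{5}$$

*Proof* Where the $j$th coordinate of $\Phi(y)$ is nonzero, solve $y=W\Phi(y)$ for the $j$th column of $W$. The area formula [5, Sect. 3.2], applied to the resulting map of $y$, gives the first two claims.

For (5), note that
$$\log\frac{\gamma_{\tau e^s}(y)}{\gamma_\tau(y)}=-ms+\frac{\|y\|^2}{2\tau^2}(1-e^{-2s}).$$
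This is at least $-Cms^2$ if $|s|\le1$ and $s$ has the sign of $\|y\|^2-m\tau^2$. Take $\tau=\|\Phi(y)\|$ and average over such $s$ with $|s|\le m^{-1/2}$. □

### 3.1 Stability of the roots

Let $\Xi(\Phi)=\sum_{\rm roots}\operatorname{sgn}(\det B)\,\delta_p$. For $R\ge2$ we use a version of the flat norm [5]:
$$\|\Xi\|_R=\sup\big\{\Xi(f):\ |f|\le1,\ \operatorname{Lip}f\le R,\ f=0\text{ outside }\{1/R\le\|p\|\le R\}\big\}.$$
By Lipschitz extension and truncation, it is unchanged if the ambient space is enlarged. If the roots are $2/R$-separated and have norms in $[2/R,R/2]$, then $\|\Xi\|_R$ is their number.

**Lemma 3** *Let $\Phi_0,\Phi_1$ be defined near the ball $\|y\|\le2\kappa R$. Put $u=\Phi_1-\Phi_0$ and $\Phi_s=\Phi_0+su$. If $\omega(W)$ is the absolute value of a polynomial, then*
$$\mathbb E\big[\omega\,\|\Xi(\Phi_1)-\Xi(\Phi_0)\|_R;\ \|W\|\le\kappa\big]\le R\int_0^1\!\!\int\gamma_{\|\Phi_s(y)\|}(y)\,\mathbb E_y\big[\omega\,\|\operatorname{adj}(B)u\|\big]\,dy\,ds .$$
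*Here $B$ and $\mathbb E_y$ refer to $\Phi_s$, and $y$ ranges over the part of the ball where $1/R\le\|\Phi_s(y)\|\le R$.*

*Proof* Let $\Psi_s(y)=y-W\Phi_s(y)$ and let $\delta_\varepsilon$ be a compactly supported mollifier. In the variables $(y,s)$, the vector field
$$\delta_\varepsilon(\Psi_s)\,\big(\operatorname{adj}(\Psi_s')Wu,\ \det\Psi_s'\big)$$
is weakly divergence free, because it represents the pullback of a top-degree form by a Lipschitz map. The derivative of $\Phi_s(y)$ along it is $\delta_\varepsilon(\Psi_s)\operatorname{adj}(B)u$. Hence, for $f$ as in the definition of the norm,
$$\Big|\Big[\int f(\Phi_s)\,\delta_\varepsilon(\Psi_s)\det\Psi_s'\,dy\Big]_{s=0}^{s=1}\Big|\le R\iint\delta_\varepsilon(\Psi_s)\,\|\operatorname{adj}(B)u\|\,dy\,ds,$$
with the stated range on the right. There is no lateral boundary term, since the integrands vanish unless $\|y\|\le\kappa R+\varepsilon$.

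By Lemma 2, the left side tends to $|\Xi(\Phi_1)(f)-\Xi(\Phi_0)(f)|$. The right side does not depend on $f$. Multiply by $\omega$, take expectations, and use Fatou's lemma. The expectation on the right converges by dominated convergence, as $\|\Phi_s\|\ge1/R$ there. □

### 3.2 Second moments of determinants

For a square matrix $M$, any matrix $S$ and a standard $G$ of compatible sizes,
$$\mathbb E\det(M+SG)^2=\int_0^\infty e^{-w}\det(MM^T+wSS^T)\,dw;\tag{6}$$
compare [13, Theorem 6]. Indeed, one reduces to $M=I$ with $SS^T$ diagonal. The principal minors of $SG$ are then orthogonal, and a minor of order $j$ has second moment $j!$ times the corresponding minor of $SS^T$.

**Lemma 4** *Condition $W$ on the value of $We$, where $e$ is a unit vector. For a fixed matrix $\Lambda$, let $B=I-\Lambda W$ and $d=Be$. Put*
$$H=I+w\Lambda\Lambda^T,\qquad \eta=\min(1,w\|\Lambda\|^2),\qquad |v|_w^2=\langle e,v\rangle^2+\eta\|v\|^2 .$$
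*Then, with an absolute constant $C$ and for every fixed $u$,*
$$\mathbb E(\det B)^2\le C\int_0^\infty e^{-w}\det H\ |d|_w^2\,dw,$$
$$\mathbb E\|\operatorname{adj}(B)u\|^2\le C\int_0^\infty e^{-w}\det H\,\Big[|u|_w^2+(1+w\|\Lambda\|_F^2)\big(|d|_w^2\|u\|^2+|u|_w^2\|d\|^2\big)\Big]dw .$$

*Proof* Complete $e=e_1$ to an orthonormal basis. By Cramer's rule, $\det B$ and the coordinates of $\operatorname{adj}(B)u$ are determinants with columns $e_i-\Lambda We_i$, except for one or two deterministic columns. Collect those columns in $U$ and the corresponding basis vectors in $E$. Thus $(E,U)$ is $(e,d)$, $(e,u)$ or $([e,e_j],[d,u])$.

Project onto the orthogonal complement of the range of $U$ and apply (6). The second moment is the integral against $e^{-w}dw$ of
$$\det\begin{pmatrix}H-EE^T&U\\-U^T&0\end{pmatrix}=\det H\cdot\det\begin{pmatrix}E^T(I-H^{-1})E&-E^TH^{-1}U\\U^TH^{-1}E&U^TH^{-1}U\end{pmatrix}.$$
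We have $0\preceq I-H^{-1}\preceq\eta I$ and $|e^TH^{-1}v|\le\sqrt2|v|_w$. This settles the cases with one deterministic column.

In the remaining case, homogeneity lets us assume $\|d\|=\|u\|=1$. The entries of the last matrix are bounded in modulus by those of $\alpha\alpha^T$, where $\alpha=(\alpha_1,\alpha_j,1,1)^T$ and
$$\alpha_1^2=2(|d|_w^2+|u|_w^2),\qquad \alpha_j^2=e_j^T(I-H^{-1})e_j+\|U^TH^{-1}e_j\|^2 .$$
Its determinant is thus at most $24\alpha_1^2\alpha_j^2$. Finally, $\sum_{j\ge2}\alpha_j^2\le2+w\|\Lambda\|_F^2$. □

To evaluate these integrals, put $\varphi(w)=w-a\log(1+w/a)$. This is at least $\frac a2\log^2(1+w/a)$ and at least $c\min(w^2/a,w)$. For $0<\varepsilon\le1$, it follows that
$$e^{-w}(1+w/a)^k\le\exp\Big((1+\varepsilon)\frac{((k-a)^+)^2}{2a}-c_\varepsilon\min(w^2/a,w)\Big).\tag{7}$$
When $a$ is comparable to $n$, we obtain
$$\int_0^\infty e^{-w}\Big(1+\frac wa\Big)^k\Big(1+\frac w{\sqrt n}\Big)^2dw\le C_\varepsilon\sqrt n\,\exp\Big((1+\varepsilon)\frac{((k-a)^+)^2}{2a}\Big).\tag{8}$$

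## 4 Counting eigenpairs two at a time

### 4.1 The problem seen from one solution

Fix a profile $h$ and write $-A=hx^T+WP$, as in (3). Define
$$q=\mu h,\quad\psi(y)=(q+y)^+-q^+,\quad\ell(y)=\mu+\frac{\langle x,\psi(y)\rangle}\mu,\quad\Phi(y)=\frac{P\psi(y)}{\ell(y)},$$
the last map on $\{\ell>0\}$.

Consider another eigenvector with negative eigenvalue, making an angle $\Theta<\pi/2$ with $x$. Rescale it as $\mu x+p$ with $p\perp x$, so that $\|p\|=\mu\tan\Theta$. The complementarity conditions say that $(q+Wp)^+$ is a positive multiple of $\mu x+p$. Hence these eigenvectors correspond exactly to the roots of $\Phi$, and the eigenvalue is $-\ell(Wp)$. We write $\Xi_h=\Xi(\Phi)$. This measure depends only on $h$ and $A$.

The derivatives of $\Phi$ are
$$\Phi'(0)=\Pi/\mu,\qquad\Phi'(y)=\ell^{-1}(P-\mu^{-1}\Phi x^T)\psi'(y),\tag{9}$$
and therefore
$$\begin{aligned}\Phi-\Phi'(0)y&=-\mu^{-2}\langle x,\psi\rangle\,\Phi+\mu^{-1}P(\psi-\psi'(0)y),\\ \Phi-\Phi'(y)y&=(\ell\mu)^{-1}\langle x,\psi'(y)y\rangle\,\Phi+\ell^{-1}P(\psi-\psi'(y)y).\end{aligned}\tag{10}$$

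Assume that $\mu$ and $\ell$ are comparable to $\sqrt n$, and let $F=\{i:|q_i|\le|y_i|\}$. Both vectors in (10) have the form
$$v=\kappa\Phi+Pr,\qquad r\text{ supported in }F,\qquad|r_i|\le C|y_i|/\sqrt n,\tag{11}$$
with $|\kappa|\le C\|y\|/n$. For $i\in F$ we have $x_i\le|y_i|/\mu^2$, and consequently $|\Phi_i(y)|\le C|y_i|/\sqrt n$.

Suppose $\|\Phi(y)\|\le Ct$. Let $e\perp x$ be a unit vector with $|e_i|\le C|y_i|/(t\sqrt n)$ on $F$, and put
$$[v]^2=n\langle e,v\rangle^2+\sqrt n\|v\|^2,\qquad S=\frac1{t^2\sqrt n}\sum_{i\in F}y_i^2 .$$
For $v$ as in (11), direct substitution gives
$$[v]^2\le Ct^2(n\kappa^2+S+S^2).\tag{12}$$
The sum defining $S$ may be restricted to the support of $r$.

### 4.2 Clustering and separation

**Proposition 3** *Let $\varepsilon>0$.*

(a) $\limsup_n\mathbb EN_{n,M}^2\le C_\varepsilon e^{(1/2+\varepsilon)M^2}$ *for all $M$.*

(b) *There is $\delta>0$ such that, for large $n$ and with probability at least $1-\varepsilon$, all Pareto eigenvalues are negative and any two distinct eigenpairs satisfy*
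$$\delta\le\sqrt n\,\Theta\le1/\delta,\qquad\sqrt n\,|\lambda-\lambda'|\le1/\delta,\qquad|k-k'|\le n^{1/3}.$$

*Proof* We may assume $\varepsilon<1$. The number of eigenpairs with support $J$ depends only on the columns indexed by $J$. Its mean is at most $n2^{1-n}$, by (2). So the mean number of pairs with disjoint supports is at most $3^nn^24^{1-n}=o(1)$. Any other pair of $M$-good eigenpairs has $\cos\Theta\ge n^{-5}$.

Let $Y_n$ count these remaining ordered pairs, subject to a condition $(h,y)\in\mathcal B_n$. We apply (3) and Lemma 2, rescaling the variable in (5) so that $y=\mu tg/\sqrt n$. Here $h$ and $g$ are independent standard vectors, $t\le3n^6$, and the constraint in (5) is the event
$$\mathcal A_t=\big\{|\log(\sqrt n\tan\Theta/t)|\le n^{-1/2}\big\}.$$

*Step 1: the determinants.* On $\mathcal A_t$, the norm $\|\Phi(y)\|$ is comparable to $t$. Use Lemma 4 with $e=\Phi/\|\Phi\|$ and with $\Lambda$ equal to either matrix in (9). Then $d=(\Phi-\Lambda y)/\|\Phi\|$.

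The matrix $\Phi'(y)$ has rank at most $k'$. Its largest singular value is at most $C(1+t)/\ell$, and the others are at most $1/\ell$. By (8), (12) and the Cauchy–Schwarz inequality,
$$\sqrt n\,\mathbb E_y|\Delta\det B|\le C_\varepsilon(1+t)^4e^{(1+\varepsilon)(\zeta^2+M^2)/2}\big(t^2\|g\|^2/n+S+S^2\big).\tag{13}$$
Moreover $S\le n^{-1/2}\sum_ig_i^2\,1\{|h_i|\le t|g_i|/\sqrt n\}$. Expanding powers of this independent sum bounds its $j$th moment by $C_j(t+t^j)$.

*Step 2: the constraint.* We claim that
$$\mathbb P(\mathcal A_t)\le Ce^{-c\min(t^2,n)}.\tag{14}$$
Let $\theta=\arctan(t/\sqrt n)$ and $h_\theta=h\cos\theta+g\sin\theta$. Then $\Theta$ is the angle between $h^+$ and $h_\theta^+$. On $\mathcal A_t$,
$$e^{-2/\sqrt n}(1-\cos\theta)\le1-\cos\Theta\le\frac{\|h_\theta^+-h^+\|^2}{2\|h_\theta^+\|\,\|h^+\|}.$$
The squares of the norms in the denominator have mean $n/2$. The numerator has mean
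$$n\Big(1-\cos\theta-\frac{\sin\theta-\theta\cos\theta}\pi\Big)\le n(1-\cos\theta)(1-c\theta),$$
and its summands have subexponential norm $O(\theta^2)$. If $\theta\ge C/\sqrt n$, one of these three sums must therefore deviate from its mean by a relative amount of order $\theta$. Bernstein's inequality gives (14).

*Step 3: integration.* Apply Hölder's inequality to (13) and the indicators, with exponents $1+\varepsilon,r,r,r$, where $3/r=\varepsilon/(1+\varepsilon)$. The first exponent is used on $e^{(1+\varepsilon)\zeta^2/2}1\{|\zeta|\le M\}$. Its norm is asymptotically at most $C_\varepsilon e^{2\varepsilon M^2}$. The range $t\ge\sqrt n$ contributes $o(1)$, by (14). Hence
$$\limsup_n\mathbb EY_n\le C_\varepsilon e^{(1/2+3\varepsilon)M^2}\int_0^\infty t^{1/r}e^{-c_\varepsilon t^2}\limsup_n\mathbb P\big(\mathcal A_t,\ (h,y)\in\mathcal B_n\big)^{1/r}\frac{dt}t .$$
With no restriction on the pair, this and (4) prove (a).

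For (b), first fix $M$ by Proposition 2. Let $\mathcal B_n$ be the failure of one of the asserted inequalities. For fixed $t$ we have the following three facts.

- On $\mathcal A_t$, $\sqrt n\,\Theta\to t$.
- The variable $\mu|\ell-\mu|\le|\langle x,y\rangle|+\mu^{-2}\sum_Fy_i^2$ is tight.
- The variable $k'-k$ is centered and has variance $O(t\sqrt n)$.

So the last integral tends to zero with $\delta$, by dominated convergence. □

## 5 The limit law

Call a sequence of vectors $h\in\mathbb R^n$ without zero entries *regular* if $\mu^2/n\to1/2$, if $\zeta$ has a finite limit $z$, and if
$$\mu^{-1}\#\{i:a\le q_i\le b\}\to\sqrt{2/\pi}\,(b-a)\quad(a<b),\qquad\#\{i:|q_i|\le s\}\le4s\sqrt n\quad(s\ge1).\tag{15}$$
Let $\mathbb Q$ be the law of $W$ biased by $|\Delta|$.

**Proposition 4** *Along a regular sequence, the law of $\|\Xi_h\|_R$ under $\mathbb Q$ converges. The limit depends only on $z$ and $R$.*

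The proof occupies Sects. 5.1–5.3, in which a regular sequence is fixed. We use twice the following consequence of the completeness of the Prokhorov metric. Suppose that $X_{n,D}$ converges in law as $n\to\infty$ for each $D$, and that $X_n-X_{n,D}\to0$ in probability as $n\to\infty$ and then $D\to\infty$. Then $X_n$ converges in law to the limit of those limits.

### 5.1 Keeping only the nearby constraints

Let $\mathcal I=\{i:|q_i|\le L\}$. Define $\psi^L(y)$ to agree with $\psi(y)$ on $\mathcal I$ and with $\psi'(0)y$ elsewhere. Put $\Phi^L=P\psi^L/\mu$.

**Lemma 5** *Under $\mathbb Q$, $\|\Xi_h-\Xi(\Phi^L)\|_R\to0$ in probability as $n\to\infty$ and then $L\to\infty$.*

*Proof* The constants in this proof do not depend on $L$. By (6) and (8), $\mathbb E\Delta^2\le C\sqrt n$. The exponentially unlikely event $\|W\|>3\sqrt n$ is therefore negligible under $\mathbb Q$.

Apply Lemma 3 with $\Phi_0=\Phi$, $\Phi_1=\Phi^L$, $\omega=|\Delta|$ and $\kappa=3\sqrt n$, and then apply (5). In the resulting integral,
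$$y=tg,\qquad 1/(3R)\le t\le3R,\qquad\|y\|\le6R\sqrt n .$$
In particular $|\ell-\mu|\le C$ and $\|\Phi(y)\|\le C$. By (9), the derivative $\Phi_s'(y)$ has rank at most $k+|F|$ and norm at most $(\mu^2-C\sqrt n)^{-1/2}$.

The vector $e=\Phi_s/\|\Phi_s\|$ meets the requirements of (12). The vectors $\Phi_s-\Phi'(0)y$ and $\Phi_s-\Phi_s'(y)y$ have the form (11) with $|\kappa|\le C/\sqrt n$. Thus $[d]\le C(1+S)$ for both determinants. Also
$$u=\mu^{-2}\langle x,\psi\rangle\,\Phi+\mu^{-1}P(\psi^L-\psi),\qquad\text{so}\qquad[u]^2\le C\big(\langle x,\psi\rangle^2/n+S_L+S_L^2\big),$$
where $S_L$ is the part of $S$ indexed by $F\setminus\mathcal I$. Lemma 4 and (8) now give
$$\sqrt n\,\mathbb E_y\big[|\Delta|\,\|\operatorname{adj}(B)u\|\big]\le Ce^{C|F|^2/n}(1+S)^2[u].\tag{16}$$

It remains to average over $g$. By (15), every moment of $S$ is bounded, $\mathbb ES_L\le Ce^{-cL^2}$, and $\mathbb E|F|\le C\sqrt n$. As in the proof of Proposition 3(b), $\mathbb E\langle x,\psi\rangle^2\le C$.

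Since $|F|$ is a sum of independent indicators, $\mathbb P(|F|\ge j)\le(C\sqrt n/j)^j$. Together with $|F|\le n$, this bounds $\mathbb Ee^{C'|F|^2/n}$ for each fixed $C'$. The mean of (16) is therefore at most $C(n^{-1/2}+e^{-cL^2})$. □

### 5.2 The resolvent at the edge

The linear coordinates will be eliminated by means of a resolvent. We need a joint limit for its singular values; for one-point estimates see [3]. We recover them from Gram matrices, in the spirit of [8].

The computation uses the following duality (cf. [7]). Let $\nu$ be odd. Let $\Omega$ be a complex antisymmetric matrix of order $\nu+1$, with density proportional to $\exp(-\sum_{a<b}|\Omega_{ab}|^2)$. List the doubled eigenvalues of $\Omega^*\Omega$ once each, as $w_a$, so that this density is $\exp(-\sum_aw_a)$. For $G$ standard,
$$\mathbb E\det(M+G)^{\nu+1}=\mathbb E\prod_{a=1}^{(\nu+1)/2}\det(M^TM+w_aI).\tag{17}$$
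To see this, take $M$ diagonal and write the determinants as integrals over anticommuting vectors $\bar\theta_a,\theta_a$. Averaging over $G$ produces
$$\exp\Big(-\sum_{a<b}(\bar\theta_a\cdot\bar\theta_b)(\theta_a\cdot\theta_b)\Big)=\mathbb E\exp\sum_{a<b}\big(\Omega_{ab}\,\bar\theta_a\cdot\bar\theta_b-\bar\Omega_{ab}\,\theta_a\cdot\theta_b\big).$$
The integral then factors over the coordinates $i$. Reducing $\Omega$ to $2\times2$ blocks by unitary congruence shows that the $i$th factor is $\prod_a(M_{ii}^2+w_a)$.

**Lemma 6** *Let $G$ be standard of order $k_1$, with leading block $G_0$ of order $k_0$. Suppose that $\mu\to\infty$, $(\mu^2-k_0)/\mu\to\beta\in\mathbb R$ and $k_1-k_0=O(\mu)$. Let $T=(\tau_1\ge\tau_2\ge\cdots)$ list the singular values of $\mu^{-1/2}(\mu I-G_0)^{-1}$, followed by zeros. Let $\mathbb Q_0$ and $\mathbb Q$ be the laws biased by the absolute values of $\Delta_0=\det(I-G_0/\mu)$ and $\Delta=\det(I-G/\mu)$.*

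(a) *Under $\mathbb Q_0$, $T$ converges in law in $\ell^2$. The limit depends only on $\beta$ and has positive entries.*

(b) *Under $\mathbb Q$, $T$ is tight in $\ell^2$.*

*Proof* Let $\nu$ be odd and let $\Gamma$ be an independent standard $k_0\times\nu$ matrix. Set
$$U=(\mu I-G_0)^{-1}\Gamma,\qquad X=U^TU/\mu,\qquad Y=(I+U^TU)^{-1},\qquad Z=\mu Y .$$
Thus $X=Z^{-1}-I/\mu$. Given $T$, the matrix $X$ is distributed as $\sum_j\tau_j^2g_jg_j^T$, with independent standard $g_j\in\mathbb R^\nu$.

*Step 1: the law of $Z$.* The substitution $\Gamma\mapsto U$ has Jacobian proportional to $|\Delta_0|^\nu$. Fix $U$ and choose bases in which its $i$th column is a multiple of the $i$th basis vector. Complete the squares in the first $\nu$ columns of $G_0$. Under $\mathbb Q_0$, the joint law of $(U,G)$ is then proportional to
$$(\det Y)^{k_0/2}e^{\mu^2\operatorname{tr}Y/2}\,\Delta_0^{\nu+1}\,dU\,\mathbb P_Y(dG).\tag{18}$$
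Under $\mathbb P_Y$ we have $\mu I-G_0=(M+G')\operatorname{diag}(Y^{1/2},I)$, where $M=\mu\operatorname{diag}(Y^{1/2},I)$. The matrix $G'$ and the entries of $G$ outside $G_0$ are standard and independent.

The image of $dU$ is proportional to $\det(Y^{-1}-I)^{(k_0-\nu-1)/2}(\det Y)^{-\nu-1}dY$. All powers of $\det Y$ cancel. By (17), the density of $Y$ on $0\prec Y\prec I$ is proportional to
$$\det(I-Y)^{(k_0-\nu-1)/2}e^{\mu^2\operatorname{tr}Y/2}\,\mathcal J_{k_0}(Y),$$
where
$$\mathcal J_k(Y)=\int\prod_a\det(\mu^2Y+w_aI)\,e^{-w_a}(1+w_a/\mu^2)^{k-\nu}\,d\Omega .$$

Rescale $\Omega$ by $\sqrt\mu$. Inequality (7) and $\log(1-y)\le-y-y^2/2$ justify dominated convergence. The density of $Z$ is bounded uniformly in large $\mu$, and it converges in $L^1$ to a multiple of
$$e^{\beta\operatorname{tr}Z/2-\operatorname{tr}Z^2/4}\int\prod_a\det(Z+w_aI)\,e^{-\beta w_a-w_a^2/2}\,d\Omega,\qquad Z\succ0 .$$
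The integral increases when $Z$ is doubled. On $\{Z\preceq sI\}$, doubling changes the exponential by a factor at least $e^{-C_s\nu}$. The limit law therefore satisfies
$$\mathbb P(Z\preceq sI)\le e^{C_s\nu}\,2^{-\nu(\nu+1)/2}.\tag{19}$$

*Step 2: comparison of the two biases.* We claim that, for each $\nu$ and large $\mu$, the law of $X$ under $\mathbb Q$ has density at most
$$C^\nu(1+\operatorname{tr}X/\nu)^{\nu/2}\tag{20}$$
with respect to its law under $\mathbb Q_0$, with $C$ independent of $\nu$.

Since $\mathbb E[\Delta\mid G_0]=\Delta_0$, we have $d\mathbb Q/d\mathbb Q_0\le|\Delta/\Delta_0|$. By (18) and Jensen's inequality, it suffices to bound $(\mathbb E_Y\Delta^{\nu+1}/\mathbb E_Y\Delta_0^{\nu+1})^{1/(\nu+1)}$.

Factor $Y^{1/2}$ out of the first $\nu$ columns of $\mu I-G$. What remains is distributed as an independent standard matrix plus
$$M'=\begin{pmatrix}M&0\\ [\,S\ \ 0\,]&\mu I\end{pmatrix},\qquad S=G''(U^TU)^{1/2},$$
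where $G''$ is standard of size $(k_1-k_0)\times\nu$. A Schur complement gives
$$\det(M'^TM'+wI)=(\mu^2+w)^{k_1-\nu}\det\Big(\mu^2Y+wI+\frac{wS^TS}{\mu^2+w}\Big).$$
The last determinant is at most $\det(\mu^2Y+wI)\det(I+S^TS/\mu^2)$. By (17), the ratio of moments is at most
$$\frac{\mathcal J_{k_1}}{\mathcal J_{k_0}}\ \mathbb E\det(I+S^TS/\mu^2)^{(\nu+1)/2}.$$

We have $\det(I+S^TS/\mu^2)\le(1+\|G''\|^2\operatorname{tr}X/(\mu\nu))^\nu$. Each fixed $L^r$ norm of $\|G''\|^2/\mu$ is eventually bounded by a constant independent of $r$ and $\nu$.

In $\mathcal J_{k_1}$, substitute $\sqrt2\,\Omega$ for $\Omega$. By (7),
$$e^{-2w}(1+2w/\mu^2)^{k_1-\nu}\le e^{-2w}(1+w/\mu^2)^{2k_1-2\nu}\le Ce^{-w}(1+w/\mu^2)^{k_0-\nu}.$$
Hence $\mathcal J_{k_1}\le(C2^\nu)^{\nu+1}\mathcal J_{k_0}$, which proves (20).

*Step 3: conclusion.* Take $\nu=1$. The density of $Z$ under $\mathbb Q_0$ is bounded, and (20) is at most $C(1+1/Z)^{1/2}$. So $X$ is tight under both laws. By the Paley–Zygmund inequality, so is $\|T\|_2$. Consequently $\operatorname{tr}X/\nu$ is tight, uniformly in $\nu$.

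Estimates (19) and (20) now show that, under both laws, $\lambda_{\min}(X)\to0$ in probability as $\mu\to\infty$ and then $\nu\to\infty$. On the other hand,
$$\sum_{j>D}\tau_j^2\le\lambda_{\min}(X)+\Big\|\sum_{j>D}\tau_j^2(g_jg_j^T-I)\Big\|_F .$$
Given $T$, the last term has second moment at most $\nu(\nu+1)\|T\|_2^4/D$. Thus $T$ is tight in $\ell^2$ under both laws.

For any subsequential limit under $\mathbb Q_0$, Step 1 determines the law of $\sum_j\tau_j^2g_jg_j^T$ for every odd $\nu$. This matrix is invertible, so $\tau_\nu>0$. Its ordered eigenvalues, divided by $\nu$, converge in probability to the $\tau_j^2$ as $\nu\to\infty$. The limit is therefore unique. □

### 5.3 Reduction to a fixed dimension

*Proof of Proposition 4* By Lemma 5 it suffices to treat $\Xi(\Phi^L)$ for fixed $L$. Constants may now depend on $L$.

*Step 1: eliminating the linear coordinates.* Let $\bar x$ be the normalized restriction of $x$ to $J\setminus\mathcal I$. Put
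$$\mathcal X_0=\mathbb R^{J\setminus\mathcal I}\cap x^\perp,\qquad\mathcal X_1=\mathbb R^{\mathcal I}\oplus\mathbb R\bar x,$$
with dimensions $k_0$ and $m$. By (15), $m$ is comparable to $\mu$, and $(\mu^2-k_0)/\mu\to\sqrt2z+\sqrt{2/\pi}\,L$. Lemma 6 applies to the compressions of $W$ to the range of $\Pi$ and to $\mathcal X_0$.

The map $\chi=P\psi^L$ sends $\mathcal X_1$ to itself and is $1$-Lipschitz. If $y_0,y_1$ are the projections of $y$ on the two subspaces, then $\mu\Phi^L(y)=y_0+\chi(y_1)$. In block notation, a root satisfies
$$p_0=(\mu I-W_{00})^{-1}W_{01}p_1,\qquad p_1=\mu^{-1}\chi(W_{10}p_0+W_{11}p_1).$$
Use the singular value decomposition of the resolvent, and regard $T$ as a diagonal matrix. After a rotation of $\mathcal X_0$, the equation becomes
$$p=K\chi(W_1p),\qquad K=\begin{pmatrix}\mu^{-1/2}Tb\\ \mu^{-1}I\end{pmatrix}.$$
Under $\mathbb Q_0$, the matrices $b$ and $W_1$, of sizes $k_0\times m$ and $m\times(k_0+m)$, are standard and independent of each other and of $T$. The elimination divides every Jacobian by $\Delta_0$. Hence
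$$\|\Xi(\Phi^L)\|_R=\|\Xi(K\chi)\|_R,\qquad\Delta=\Delta_0\Delta_1,\qquad\Delta_1=\det(I-K\chi'(0)W_1).$$

*Step 2: truncation.* For $D\ge2$, let $K_D$ be $K$ with all but its first $D$ rows set to zero. Define $\Delta_{1,D}$ accordingly. Condition on $T$ in a compact subset of $\ell^2$, and put $\epsilon^2=\mu^{-1}+\sum_{j>D}\tau_j^2$.

Hadamard's inequality, applied to $I+wKK^T$, and the independence of the rows of $b$ give
$$\|\det(I+wK^TK)\|_{L^2}\le e^{wm/\mu^2}\prod_j(1+Cw\tau_j^2)\le Ce^{w/2}.\tag{21}$$
The last bound is uniform on the compact set. By (6), $\mathbb E\Delta_1^2\le C$.

Since $\Delta_1$ is affine in each entry of $W_1$, its conditional expectation given $b$ and the first $D$ columns of $W_1$ is $\Delta_{1,D}$. For $H\succeq I$ and $H'\succeq0$ one has $\det(H+H')-\det H\le\det(H+H')\operatorname{tr}H'$. Together with (6) and (21), this yields
$$\mathbb E(\Delta_1-\Delta_{1,D})^2\le\int_0^\infty we^{-w}\,\mathbb E\big[\det(I+wK^TK)\,\|K-K_D\|_F^2\big]dw\le C\epsilon^2.\tag{22}$$

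If in addition $\tau_2$ is bounded away from zero, we claim that
$$\mathbb E\|\Xi(K\chi)-\Xi(K_D\chi)\|_R\le C\epsilon .\tag{23}$$
Given $b$, apply Lemma 3 to $\Phi_0=K_D\chi$ and $\Phi_1=K\chi$, with $\omega=1$ and $\kappa\to\infty$. Then apply (5), so that $y=tg$ is independent of $b$ and $1/(3R)\le t\le3R$. Lemma 4 bounds $\mathbb E_y\|\operatorname{adj}(B)u\|^2$ by
$$\mathsf P=C\big(1+\|K\chi'(y)y\|^2\big)\,\|(K-K_D)\chi(y)\|^2\int_0^\infty e^{-w}\det(I+wK^TK)\,(1+w\|K\|_F^2)\,dw .$$
By (21), Hölder's inequality and the equivalence of Gaussian moments,
$$\mathbb E_b\mathsf P\le C\epsilon^2(1+\|y\|^2/m)^2 .$$

We still have to cancel the factor $\sqrt m$ in (5). For $i\in\mathcal I\setminus J$ we have $\chi_i(y)\ge(y_i-L)^+$. So $\|\chi(y)\|^2\ge c\mu$ outside an event of probability $Ce^{-cm}$, and that event contributes at most $C\epsilon$.

Off that event, let $\xi_1,\xi_2$ be the components along $\chi(y)$ of the first two rows of $b$. Condition on $y$ and on the rest of $b$. Then
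$$\|\Phi_s(y)\|^2=\mu^{-1}\|\chi(y)\|^2(\tau_1^2\xi_1^2+\tau_2^2\xi_2^2)+\text{const}.$$
The constraint in (5) therefore confines $\xi=(\xi_1,\xi_2)$ to a set of area at most $C/\sqrt m$. As a function of $\xi$, $\mathsf P$ is a nonnegative polynomial of degree at most $8$. Equivalence of norms on such polynomials gives $\mathsf P(\xi)e^{-\|\xi\|^2}\le C\,\mathbb E_\xi\mathsf P$. The Gaussian integral of $\mathsf P^{1/2}$ over that set is thus at most $C(\mathbb E_\xi\mathsf P/m)^{1/2}$. This proves (23).

*Step 3: the limit in dimension $D$.* Let $a$ consist of the first $D$ columns of $W_1$, and keep only the first $D$ rows of $b$. The roots of $K_D\chi$ are the nonzero solutions $v\in\mathbb R^D$ of
$$v=\operatorname{diag}(\tau_1,\dots,\tau_D)\,V_n(v),\qquad V_n(v)=\mu^{-1/2}b\,\chi(av).$$
On $\mathcal X_1$, the projection $P$ differs from the coordinate projection onto $\mathbb R^{\mathcal I}$ by an operator of norm $\|x_{\mathcal I}\|=O(n^{-3/4})$. Hence, up to an error tending uniformly to zero in probability,
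$$V_n'(v)=\mu^{-1/2}\sum_{i\in\mathcal I}b_ia_i^T\,1\{q_i+\langle a_i,v\rangle>0\},$$
with independent standard $a_i,b_i\in\mathbb R^D$.

The summands are independent and centered, their envelopes satisfy Lindeberg's condition, and half-spaces form a Vapnik–Chervonenkis class. By (15), the covariances converge uniformly to a continuous limit. The functional central limit theorem [10, Theorem 10.6] gives convergence in law of $(V_n,V_n')$ to $(V,V')$, uniformly on balls. Here $V$ is a centered $C^1$ Gaussian field. Its coordinates are independent, with covariance
$$\sqrt{2/\pi}\int_{-L}^L\mathbb E\Big[\big((s+\langle g,v\rangle)^+-s^+\big)\big((s+\langle g,v'\rangle)^+-s^+\big)\Big]ds .$$

By Lemma 6(a), $T$ converges jointly to an independent limit with positive entries. The nonzero solutions of the limiting equation are almost surely nondegenerate. Indeed, near $v_0\neq0$ one can regress $V$ on the nondegenerate Gaussian vector $V(v_0)$, solve the equation for $V(v_0)$, and apply Sard's theorem.

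Nondegenerate solutions persist uniquely, with their signs, under perturbations that are small in Lipschitz norm. Therefore $(\|\Xi(K_D\chi)\|_R,\Delta_{1,D})$ converges in law under $\mathbb Q_0$, to a limit depending only on $z,R,L,D$.

*Step 4: removing the truncation and changing the bias.* By (22), (23) and Lemma 6(a), the pair $(\|\Xi(\Phi^L)\|_R,\Delta_1)$ converges in law under $\mathbb Q_0$.

For a compact $\mathcal K\subset\ell^2$, the variable $\Delta_1 1\{T\in\mathcal K\}$ is bounded in $L^2(\mathbb Q_0)$. By (1),
$$\mathbb E_{\mathbb Q_0}\big[|\Delta_1|;\ T\notin\mathcal K\big]\le C\,\mathbb Q(T\notin\mathcal K).$$
Lemma 6(b) thus shows that $\Delta_1$ is uniformly integrable. Now $\mathbb Q$ is $\mathbb Q_0$ biased by $|\Delta_1|$, and $\mathbb E_{\mathbb Q_0}|\Delta_1|\ge1$. Convergence under $\mathbb Q$ follows. □

### 5.4 Proofs of the theorems

*Proof of convergence in Theorem 1* Let $\mathcal E_{n,R}$ be the event that all Pareto eigenvalues are negative and that $\|\Xi_h\|_R=N_n-1$ for every profile $h$. Two roots are at distance at least $\mu$ times the sine of the angle between their eigenvectors. Propositions 2 and 3(b) therefore give
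$$\lim_{R\to\infty}\liminf_n\mathbb P(\mathcal E_{n,R})=1 .$$

Let $f$ be continuous with $|f|\le1$, and put $\tilde f(s)=f(1+s)/(1+s)$. By (3),
$$\Big|\mathbb Ef(N_n)-\int_{M\text{-good}}\mathbb E\big[|\Delta|\,\tilde f(\|\Xi_h\|_R)\big]\gamma(dh)\Big|\le\mathbb P(N_{n,M}\ne N_n)+2\,\mathbb E[N_{n,M};\ \mathcal E_{n,R}^c].$$
By Propositions 2 and 3(a), the right side vanishes when we take the upper limit in $n$, then let $R\to\infty$, and then $M\to\infty$.

The integral converges for fixed $M$ and $R$. Indeed, Chebyshev's inequality, used at rational $a,b$ and dyadic $s$, provides sets of $\gamma$-measure tending to one on which $\mu^2/n\to1/2$ and (15) hold uniformly. The variable $\zeta$ is asymptotically standard normal. By (1) and Proposition 4, the integrand is bounded and converges along regular sequences to a function of $z$. The extended continuous mapping theorem applies.

Thus $\mathbb Ef(N_n)$ converges. Since $(N_n)$ is tight and odd, it converges in law to a finite odd variable $N$. □

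*Proof of Theorem 2* The tightness claims are in Proposition 3(b). That proposition also shows that the pairs $(\zeta,\mu-\sqrt{n/2})$ attached to the different profiles agree up to $o(1)$ in probability. Let $(\zeta_1,\mu_1)$ belong to the smallest eigenvalue.

Take a continuous $f$ with compact support in $(-M,M)\times\mathbb R$. The indices sum to one, so
$$\sum_{M\text{-good}}\operatorname{sgn}(\Delta)\,f(\zeta,\mu-\sqrt{n/2})-f(\zeta_1,\mu_1-\sqrt{n/2})\to0$$
in probability. By Proposition 3(a), the convergence holds in $L^1$. By (3) and $\mathbb E\Delta=1$, the sum has mean $\int f\,d\gamma+o(1)$.

Hence $(\zeta_1,\mu_1-\sqrt{n/2})$ has the same limit law as the corresponding pair under $\gamma$. In particular, $\zeta_1$ is asymptotically standard normal. Under $\gamma$, the variable $\mu^2$ has mean $n/2$ and variance $5n/4$. So $\mu-\sqrt{n/2}$ is asymptotically centered normal with variance $5/8$. □

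*Proof of Theorem 1(a) and (b)* With probability tending to one, $N_n[-1,M]=N_n\,1\{-1\le\zeta_1\le M\}$. Since $N_n$ is odd, on this event
$$2\cdot1\{N_n=1\}\ge3\cdot1\{-1\le\zeta_1\le M\}-N_n[-1,M].$$
The right side never exceeds $3$. Take expectations, use (4), and let $M\to\infty$. This gives
$$\mathbb P(N=1)\ge\frac12\int_{-1}^\infty(3\mathsf G'-\rho_*)=\frac{3\mathsf G(1)}2-\frac{1-\mathsf G(-1)^2}4-\frac{\mathsf G'(\sqrt2)+\sqrt2\,\mathsf G(\sqrt2)}{2\sqrt{2\pi}}=0.729\ldots$$

For (b), we use
$$N_{n,M}-N_{n,M}^2/j\le\min(N_n,j)\le N_{n,M}+j\,1\{N_{n,M}\ne N_n\}.$$
The preceding proof gives $\mathbb P(N_{n,M}\ne N_n)\to2\mathsf G(-M)\le e^{-M^2/2}$. With (4) and Proposition 3(a), we obtain
$$\frac M{\sqrt\pi}-\frac{C_\varepsilon e^{(1/2+\varepsilon)M^2}}j\le\mathbb E\min(N,j)\le\frac M{\sqrt\pi}+\frac12+je^{-M^2/2}.$$
Choose $M^2=\log j/(1/2+\varepsilon)$ on the left and $M^2=2\log j$ on the right. Letting $j\to\infty$ and then $\varepsilon\to0$ gives the stated equivalent. It implies $\mathbb EN=\infty$ and $\mathbb P(N\ge j)\le C\sqrt{\log j}/j$ for $j\ge2$, which proves the claim on moments. □

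## 6 By way of conclusion

A large standard Gaussian matrix has a tight number of Pareto eigenvalues, all in one short interval near $-\sqrt{n/2}$. Most often there is just one, although the probability of uniqueness does not tend to one. The square-root growth of the mean is produced by rare matrices, so it does not describe a typical instance.

We have not obtained a closed form for the law of $N$, or a rate of convergence. The proofs use Gaussian conditioning throughout. Whether the same limit holds for the uniform entries considered in [9] is not settled here.
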